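# Pointwise adaptive density estimation and modal clustering with Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized maximum likelihood over Gaussian mixtures is known to adapt to the regularity of a density in Hellinger distance. This distance controls neither modes nor connected components of level sets, so it does not validate the resulting clusters. We construct a penalized maximum likelihood Gaussian mixture that satisfies an oracle inequality at all points of $\mathbb R^d$ simultaneously, with no tail, moment or monotonicity condition. Up to logarithmic factors, it adapts to the local Hölder regularity of any order, pointwise and in supremum norm. It recovers the cluster tree, the exact number of modes and the modal partition above any positive level. The penalty measures the local resolution of the mixture instead of counting its components. We show that this change matters. The estimator of Maugis-Rabusseau and Michel loses a power of $n$ in supremum norm, and for regularity above two a BIC-type criterion with free variances loses more than any power of $\ln n$.

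## 1 Introduction

Model-based clustering fits a Gaussian mixture to the data and reads the clusters from the fit. When the true density is not a finite mixture, the number of fitted components grows with the sample size, and a component can no longer stand for a cluster. A common remedy is to merge components (Hennig, 2010). Another is to use the connected components of the level sets of the fitted density (Scrucca, 2016), or the domains of attraction of its modes (Chacón, 2019). The last two procedures estimate population clusters in the sense of Hartigan (1975) and Chacón (2015). To justify them, one must control the fitted density and its derivatives at every point.

Our starting point is the work of Maugis-Rabusseau and Michel (2013). Given a sample $X_1,\dots,X_n$ from a density $s$ on $\mathbb R$, they minimize
$$\gamma_n(t)+\operatorname{pen}(m),\qquad \gamma_n(t)=-\frac1n\sum_{i=1}^n\ln t(X_i),$$
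over mixtures $t$ with $m$ components. Their penalty has order $m\ln n/n$, and the standard deviations are bounded below by a multiple of $(\ln m)^{3/2}/m$. Suppose that $\ln s$ is locally $\beta$-Hölder and that tail, moment and monotonicity conditions hold. They prove that the squared Hellinger risk is then $n^{-2\beta/(2\beta+1)}$ up to a power of $\ln n$. Their stated purpose is to justify the clustering method. They also allow that kernel and wavelet methods may be better density estimators.

Both points lead to the same question. A narrow spike or a narrow valley changes the clusters while being almost invisible in Hellinger distance, and local adaptation is precisely the strength of kernel and wavelet methods. Can a single mixture, chosen by a global likelihood criterion, be nearly optimal at every point?

We show that the answer is negative for the usual criteria, and positive once the penalty is changed. The lower bound on the standard deviations is allowed to vary in space, and the penalty is proportional to the effective dimension of the corresponding model. The resulting estimator finds the appropriate resolution at each point, without local tests or subsequent smoothing.

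Adaptation results for Gaussian mixtures mostly concern integrated losses. This is the case for Kruijer et al. (2010) and, in several dimensions, Shen et al. (2013). Han et al. (2026) study the adaptation of the nonparametric maximum likelihood estimator when the variance is known and the truth is itself a mixture. Posterior contraction in supremum norm is considered under global assumptions by Scricciolo (2016), for Dirichlet mixtures with a common variance, and by Naulet (2022), for wavelet priors. Aragam et al. (2020) obtain consistent clustering from overfitted mixtures under separation conditions. Pointwise adaptation is classical for kernel methods, where a bandwidth is chosen separately at each point (Lepski et al., 1997; Patschkowski and Rohde, 2016). We know of no earlier pointwise oracle inequality for a maximum likelihood mixture estimator.

Section 2 contains the results. The oracle inequality is proved in Section 3, the lower bounds in Section 4, and the consequences for adaptation and clustering in Section 5. Auxiliary lemmas are collected in Appendices A and B.

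## 2 Main results

### 2.1 The penalized estimator and the density classes

Let $X_1,\dots,X_n$ be independent with density $s$ on $\mathbb R^d$. Write $P$ for their law, $P_n$ for the empirical measure, $\phi_\sigma$ for the $N(0,\sigma^2I_d)$ density, and $B(x,h)$ for the open Euclidean ball. Set
$$\ell=\ln n,\qquad L=\ell^3,\qquad \lambda=\ell^{d+3}.$$
Let $\mathcal F$ be the set of all finite mixtures $t=\sum_u p_u\phi_{\sigma_u}(\cdot-\mu_u)$ with $p_u>0$, $\sum_u p_u=1$, $\mu_u\in\mathbb R^d$ and $\sigma_u\in[n^{-3},1]$. The *resolution function* and the *dimension* of $t$ are
$$v_t(x)=1\wedge\min_u\Big\{\sigma_u+\frac{|x-\mu_u|}{L}\Big\},\qquad D(t)=\int_{\mathbb R^d}\big(v_t(x)^{-d}-1\big)\,dx. \tag{1}$$
Our estimator is any measurable choice of $\hat s\in\mathcal F$ such that
$$\operatorname{crit}(\hat s)\le\inf_{t\in\mathcal F}\operatorname{crit}(t)+\frac1n,\qquad \operatorname{crit}(t)=\gamma_n(t)+\frac{\lambda D(t)}n. \tag{2}$$

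**Remark 1.** This is a model selection procedure. Each $L^{-1}$-Lipschitz function $v\le1$ defines the convex model of mixtures with $\sigma_u\ge v(\mu_u)$ for all $u$, and this model is penalized in proportion to $\int(v^{-d}-1)$. In the models of Maugis-Rabusseau and Michel, the bound $v$ is constant and the dimension is about $1/v$. Up to a constant, $D(t)$ is the Fisher–Rao volume of $\{(\mu,\sigma):v_t(\mu)\le\sigma\le1\}$. Thus a narrow component pays for all the wider components above it, as in tree approximation (Cohen et al., 2001). A mixture with $m$ components has $D(t)\le C\ell^{3d+1}m$.

For an open convex set $U$, let $\mathcal H(\beta,M,U)$ be the usual Hölder ball. Its elements have partial derivatives of order less than $\beta$ bounded by $M$ on $U$, and those of order $\lceil\beta\rceil-1$ are Hölder on $U$ with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

### 2.2 Pointwise oracle inequality

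Let $\mathcal G_h$ be the set of functions $\nu*\phi_{h/\ell}$, where $\nu$ is a nonnegative measure of mass at most $n$. The local approximation error at scale $h$ is
$$\operatorname{bias}(x,h)=\inf_{g\in\mathcal G_h}\ \sup_{B(x,h)}|\sqrt s-\sqrt g|.$$

**Theorem 1.** *There are positive constants $n_0,c,C$, depending only on $d$, with the following property. For every $n\ge n_0$ and every density $s$, both statements below hold on an event $\Omega_n$ of probability at least $1-e^{-\ell^2}$.*

1. *For all $x\in\mathbb R^d$, $h\in[n^{-2},1]$ and $g\in\mathcal G_h$ such that*
$$\int_{B(x,h)}(\sqrt s-\sqrt g)^2\le\frac\ell n, \tag{3}$$
*one has*
$$v_{\hat s}(x)\ge c\,h/L \tag{4}$$
*and, with $\varepsilon=\ell^{5d+2}(nh^d)^{-1/2}$,*
$$|\partial^\alpha(\hat s-g)(x)|\le C\Big(\frac{\ell^6}h\Big)^{|\alpha|}\varepsilon\big(\sqrt{g(x)}+\varepsilon\big),\qquad|\alpha|\le2. \tag{5}$$

2. *If $s\le n$, then for all $x\in\mathbb R^d$,*
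$$\big|\sqrt{\hat s(x)}-\sqrt{s(x)}\big|\le C\ell^{5d+2}\inf_{n^{-2}\le h\le1}\Big\{\operatorname{bias}(x,h)+\frac1{\sqrt{nh^d}}\Big\}. \tag{6}$$

The first statement assumes nothing about $s$ outside $B(x,h)$. Heavy tails or singularities elsewhere therefore do not affect the bound at $x$. Inequality (4) excludes spurious narrow components, however small their weights.

*Sketch of the proof.* Products of Gaussian mixtures are Gaussian mixtures. For a suitable cutoff function $\chi$, this makes $(1-\chi)\hat s+\chi g$ essentially a competitor in (2). The competitor saves the whole penalty paid by $\hat s$ inside a ball, at a cost which is mainly a small fraction of the penalty paid in a slightly larger ball. Iterating this inequality bounds both the local penalty and the local error. A very narrow component would make the local penalty too large, which gives (4). Finally, (4) turns the local Hellinger bound into a pointwise bound.

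This scheme is borrowed from regularity theory, namely the hole-filling argument of Widman (1971) and the elimination of small singular sets by De Giorgi et al. (1989). The full proof is in Section 3.

### 2.3 Lower bounds for criteria that count components

Here $d=1$. For $1\le m\le n$, let $\mathcal S_m$ consist of the mixtures with at most $m$ components, means in $[-\bar\mu_m,\bar\mu_m]$ and standard deviations in $[\underline\sigma_m,\bar\sigma]$. We assume that $\bar\mu_m\le n$, that $\underline\sigma_m\ge n^{-2}$, and that $\bar\sigma$ is fixed. Let $(\tilde m,\tilde s)$ minimize $\gamma_n(t)+\operatorname{pen}(m)$ over $m$ and $t\in\mathcal S_m$, where for some constant $\kappa$
$$15\,m\ell/n\le\operatorname{pen}(m)\le\kappa\,m\ell/n. \tag{7}$$

**Theorem 2.** *In each of the following cases there are constants $M,\xi>0$ and, for large $n$, densities $s_n\in\mathcal H(\beta,M,\mathbb R)$ with $s_n\ge\xi$ on $[-1,1]$, such that the stated inequality holds with probability at least $1-2/n$ under $s_n$.*

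1. *Let $\beta>0$. Suppose that $\underline\sigma_m\ge c_0/m$ for a constant $c_0>0$, and that a fixed centered Gaussian density belongs to $\mathcal S_{m_0}$ for a fixed $m_0$. Then, for a constant $c>0$,*
$$\sup_{[-1,1]}|\tilde s-s_n|\ge c\,n^{-\beta/(2\beta+2)}.$$

2. *Let $\beta>2$ and $0<b<1/2$. Suppose that $\operatorname{pen}(m)=\kappa m\ell/n$, and that $\bar\mu_m\ge1$ and $\underline\sigma_m\le1/n$ do not depend on $m$. Then*
$$\sup_{[-1,1]}|\tilde s-s_n|\ge e^{(\ln n)^b}\,n^{-\beta/(2\beta+1)}.$$

**Remark 2.** The first case is unchanged if $m$ starts at $2$. It covers the estimator of Maugis-Rabusseau and Michel when the constant in their penalty is large enough, and the densities $s_n$ can be taken in one of their classes. The second case shows that freeing the variances is not enough. Its proof uses the positivity of the weights.

### 2.4 Adaptive density estimation

**Theorem 3.** *Let $\beta,M,\gamma,\xi>0$. There are constants $n_1$ and $C$, depending only on these parameters and on $d$, such that the following holds for $n\ge n_1$.*

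1. *On $\Omega_n$, at every $x$ such that $s\in\mathcal H(\beta,M,B(x,\gamma))$ and $s(x)\ge\xi$,*
$$|\partial^\alpha(\hat s-s)(x)|\le C\,\ell^{5d+2+6|\alpha|}\,n^{-\frac{\beta-|\alpha|}{2\beta+d}},\qquad|\alpha|\le2,\ |\alpha|<\beta. \tag{8}$$

2. *On $\Omega_n$, at every $x$ such that $s\in\mathcal H(\beta,M,B(x,\gamma))$,*
$$|\hat s(x)-s(x)|\le C\,\ell^{10d+4}\times\begin{cases}(s(x)/n)^{\frac\beta{2\beta+d}}+n^{-\frac\beta{\beta+d}}&\text{if }\beta\le2,\\[2pt] n^{-\frac\beta{2\beta+d}}+n^{-\frac2{2+d}}&\text{if }\beta>2.\end{cases} \tag{9}$$

3. *Suppose that, for all $x$, $s(x)\le Me^{-|x|^2/M}$ and $\ln s\in\mathcal H(\beta,M(1+|x|)^M,B(x,1))$. Then*
$$\mathbb E\int(\sqrt{\hat s}-\sqrt s)^2\le\ell^C\,n^{-\frac{2\beta}{2\beta+d}}.$$

The powers of $n$ in (8) are minimax (Stone, 1980). Neither $\hat s$ nor $\Omega_n$ depends on $\beta$, so the estimator adapts to a regularity that changes from place to place. In particular it attains the optimal rate, up to logarithms, on the densities of Theorem 2.

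By (9), $\hat s$ is minimax in supremum norm up to logarithms over all densities in $\mathcal H(\beta,M,\mathbb R^d)$, zeros included, whenever $\beta(d-2)\le2d$. This covers every $\beta$ in dimensions one and two. For $\beta\le2$, (9) also gives the faster rates in low density regions found by Patschkowski and Rohde (2016) for kernel estimators. The third statement contains the classes of Maugis-Rabusseau and Michel, so their Hellinger rate is retained up to logarithms, in any dimension.

### 2.5 Clustering

For a continuous function $f$, the merge height $\mathfrak m_f(x,y)$ is the supremum, over paths from $x$ to $y$, of the minimum of $f$ along the path. It encodes the cluster tree of $f$ (Eldridge et al., 2015). Modal clustering assigns each point to the limit of the gradient ascent flow started there.

**Theorem 4.** *Let $s\in\mathcal H(\beta,M,\mathbb R^d)$ and $\xi>0$.*

1. *For large $n$, on $\Omega_n$,*
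$$\sup_{x,y}\big|\mathfrak m_{\hat s}(x,y)\vee\xi-\mathfrak m_s(x,y)\vee\xi\big|\le C\,\ell^{5d+2}\,n^{-\frac\beta{2\beta+d}}.$$

*Suppose in addition that $\beta>2$, that $\xi$ is not a critical value of $s$, and that the critical points of $s$ in $\{s\ge\xi\}$ are nondegenerate.*

2. *For large $n$, on $\Omega_n$, the critical points of $\hat s$ in $\{\hat s\ge\xi\}$ are in bijection with those of $s$ in $\{s\ge\xi\}$. Corresponding points have the same index and are at distance $O(\ell^{5d+8}n^{-(\beta-1)/(2\beta+d)})$. In particular, the number of modes above level $\xi$ is recovered exactly.*

3. *Almost surely, the $P$-measure of the set of points of $\{s\ge\xi\}$ that the flows of $s$ and $\hat s$ do not send to corresponding modes tends to zero.*

The power of $n$ in the second statement is the optimal one for locating a mode (Tsybakov, 1990).

## 3 Proof of the oracle inequality

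In all proofs $n$ is large, and $c,C$ denote positive constants that may change from line to line. In this section they depend only on $d$. A quantity is *negligible* if it is $o(n^{-A})$ for every $A$, with the same uniformity. We write $f\simeq f'$ if $\|f-f'\|_1+\|f-f'\|_\infty$ is negligible.

The *core* of a component $\phi_\sigma(\cdot-\mu)$ is the ball $B(\mu,\ell\sigma)$. If $\sigma\ge n^{-4}$, the component is negligible outside its core, in both norms. We write $\mathcal C(y)$ for the cone of functions $\nu*\phi_y$ with $\nu$ a finite nonnegative measure.

Let $k=\lceil\ell\rceil$. Let $\mathcal A$ be the class of sets $Q\cap B\cap\{p>0\}$, where $Q$ is a half-open dyadic cube, $B$ is an open ball and $p$ is a polynomial of degree at most $k$. We take for $\Omega_n$ the event of Lemma 8, on which
$$\big(\sqrt{P_n(A)}-\sqrt{P(A)}\big)^2\le C\ell^{d+1}/n\qquad\text{for all }A\in\mathcal A. \tag{10}$$
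The rest of the argument is deterministic.

Fix $x,h,g$ satisfying (3), and take $x$ as the origin. Write $B_r=B(0,r)$, $t=\hat s$ and $v=v_t$. Put
$$\bar t=t+n^{-2},\qquad\bar g=g+n^{-2},\qquad F=\ln(\bar g/\bar t),$$
$$e(r)=\int_{B_r}v^{-d},\qquad H(r)=n\int_{B_r}\big(\sqrt{\bar t}-\sqrt{\bar g}\big)^2.$$
Note that $|F|\le C\ell$ and that $v$ is $L^{-1}$-Lipschitz.

Consider $r,w$ such that
$$r\ge2^{-d-1}h,\qquad r/(2\ell)\le w\le r,\qquad r+w\le h. \tag{11}$$
Set $\rho=r+w/2$, $\tau=w/(8\ell)$ and $\chi=\mathbf 1_{B_\rho}*\phi_\tau$. The function $\chi$ is radial and log-concave, hence nonincreasing in the radius. Outside the annulus
$$\mathcal R=\{z:\ ||z|-\rho|\le w/8\},$$
it differs negligibly from $\mathbf 1_{B_\rho}$, in both norms.

### 3.1 Construction of a competitor

**Lemma 1.** *For every $i$, $t(X_i)\ge c/n$.*

*Proof.* The mixture $(1-1/n)t+\phi_1(\cdot-X_i)/n$ has the same resolution function as $t$. By (2),
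$$(n-1)\ln(1-1/n)+\ln\frac{\phi_1(0)}{n\,t(X_i)}\le1.$$
The first term is at least $-1$. ∎

**Lemma 2.** *Let $K_r=1$ if $v(0)\le r/L$, and $K_r=\ell$ otherwise. There is $t'\in\mathcal F$ such that*
$$P_n\ln(t'/t)\ge P_n(\chi F)-\int\chi(\bar g-\bar t)-C/n, \tag{12}$$
$$D(t')-D(t)\le-e(r)+C\ell^{-2}e(r+w)+C(Lr/w)^d+CL^dK_r. \tag{13}$$

*Proof.* We approximate $t^*=(1-\chi)t+\chi\bar g$ by a continuous mixture of densities $\phi_y(\cdot-z)$, keeping track of the parameters $(z,y)$ that are used. Write $\varphi_u=\phi_{\sigma_u}(\cdot-\mu_u)$ for the components of $t$. Since $1-\chi=\mathbf 1_{B_\rho^c}*\phi_\tau$, Lemma 5 applies to all the products below.

• **Case 1: the core of $\varphi_u$ does not meet $\mathcal R$.** If the core is inside $B_\rho$, then $(1-\chi)\varphi_u\simeq0$ and we delete the component. Otherwise $(1-\chi)\varphi_u\simeq\varphi_u$ and we keep it. A kept component has $|\mu_u|\ge r+w/2$.

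• **Case 2: the core meets $\mathcal R$ and $\sigma_u\le\tau/\ell$.** Then $(1-\chi)\varphi_u\in\mathcal C(y)$ with $y=\sigma_u(1+\sigma_u^2/\tau^2)^{-1/2}$. Up to a negligible error, its mixing measure can be restricted to the core. The parameters used satisfy
$$y\ge(1-\ell^{-2})\sigma_u,\qquad|z-\mu_u|\le\ell\sigma_u,\qquad r+w/4\le|z|\le r+3w/4. \tag{14}$$
If $y<n^{-3}$, we replace $\phi_y$ by the larger function $(\sigma_u/y)^d\phi_{\sigma_u}$. In this situation $\sigma_u\le2n^{-3}$, while $\tau\ge cn^{-2}\ell^{-2}$. The mass is thus multiplied by at most $1+1/n$, and (14) still holds.

• **Case 3: the core meets $\mathcal R$ and $\sigma_u>\tau/\ell$.** Let $\chi_j=\chi(2^{-j}\cdot)=\mathbf 1_{B_{2^j\rho}}*\phi_{2^j\tau}$. Let $J$ be the least nonnegative integer with $2^J\tau\ge\sigma_u$, so that $J\le C\ell$. We have
$$\chi_{j+1}-\chi_j=\chi_{j+1}(1-\chi_j)-\chi_j(1-\chi_{j+1}).$$
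The last product is uniformly negligible, because $\rho+w/8<2(\rho-w/8)$. Therefore
$$(1-\chi)\varphi_u\simeq\sum_{0\le j<J}\chi_{j+1}(1-\chi_j)\varphi_u+(1-\chi_J)\varphi_u.$$
The term of index $j$ belongs to $\mathcal C(2^{j-1}\tau)$ and has negligible mass outside $B_{2^{j+2}r}$. The last term belongs to $\mathcal C(\sigma_u/2)$ and has negligible mass outside the core, which lies in $B_{2r+2\ell\sigma_u}$. We restrict the mixing measures accordingly. Since $r/\tau\le16\ell^2$, the parameters used satisfy
$$\tau/(2\ell)\le y\le1,\qquad|z|\le2r+128\,\ell^2y. \tag{15}$$

• **The term $\chi\bar g$.** Since $\tau\le h/\ell$, this term belongs to $\mathcal C(\tau/2)$. It has negligible mass outside $B_{2r}$, so it too can be approximated with parameters satisfying (15).

**Control of the likelihood.** Adding the pieces with their weights gives a nonnegative combination $f$ of Gaussian densities, with standard deviations in $[n^{-3},1]$. It satisfies $f\ge t^*-n^{-4}$ and $\int f\le\int t^*+2/n$. By Lemma 1, $t^*(X_i)\ge n^{-2}$, so that $\ln f(X_i)\ge\ln t^*(X_i)-1/n$.

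The vector $(f(X_i)/\int f)_{i\le n}$ lies in the convex hull of the vectors $(\phi_y(X_i-z))_{i\le n}$, where $(z,y)$ ranges over the parameters used. Hence some finite mixture $t'\in\mathcal F$ uses only these parameters and equals $f/\int f$ at the data. Since $\ln\int f\le\int f-1$,
$$P_n\ln(t'/t)\ge P_n\ln(t^*/t)-\int(t^*-t)-3/n.$$
By concavity, $\ln(t^*/t)\ge\chi\ln(\bar g/t)\ge\chi F$. Moreover $\int(t^*-t)\le\int\chi(\bar g-\bar t)+Cn^{-2}$. This proves (12).

**Control of the dimension.** Put $\omega(x)=\max\{w/4,\ |x|-2r\}/L$. We bound $y+|x-z|/L$ from below for each kind of parameter.

- For a kept component, it is at least $v(x)$ everywhere, and at least $\omega(x)$ on $B_r$.
- Under (14), it is at least $(1-2\ell^{-2})v(x)$ everywhere, and at least $\omega(x)$ outside $B_{r+w}\setminus B_r$.
- Under (15), it is at least $y/2+(|x|-2r)_+/L$, because $128\ell^2/L\le1/2$. This is at least $\omega(x)$.

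It follows that
$$v_{t'}\ge\begin{cases}\omega&\text{on }B_r,\\ \min\{(1-2\ell^{-2})v,\ \omega\}&\text{on }B_{r+w}\setminus B_r,\\ \min\{v,\omega\}&\text{elsewhere.}\end{cases}$$
Consequently,
$$D(t')-D(t)\le-e(r)+C\ell^{-2}e(r+w)+\int_{B_{3r}}\omega^{-d}+\int_{|x|\ge3r}(\omega^{-d}-v^{-d})_+.$$
The first integral is at most $C(Lr/w)^d$. In the second, $\omega(x)\ge|x|/(3L)$ and $v\le1$. The integrand thus vanishes for $|x|\ge3L$, and the integral is at most $CL^d\ln(L/r)\le CL^d\ell$.

If $v(0)\le r/L$, then $v(x)\le(|x|+r)/L$, and the second integral is at most
$$L^d\int_{|x|\ge3r}\big\{(|x|-2r)^{-d}-(|x|+r)^{-d}\big\}\,dx\le CL^d.$$
This proves (13). ∎

### 3.2 Control of the local empirical process

**Lemma 3.** *On $\Omega_n$,*
$$n\Big\{P_n(\chi F)-\int\chi(\bar g-\bar t)\Big\}\ge\frac{H(r)}4-C\ell^{d+2}\big\{e(r+w)+(Lr/w)^d\big\}.$$

*Proof.* Up to a negligible error, we may replace $\chi$ by $\chi'=\chi\mathbf 1_{B_{r+3w/4}}$. Let $G$ be the measure with density $\bar g$, and let $\Psi(q)=q-1+e^{-q}$. Then
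$$P_n(\chi'F)-\int\chi'(\bar g-\bar t)=G(\chi'\Psi(F))+(P_n-G)(\chi'F). \tag{16}$$
We shall use the elementary inequalities
$$\Psi(q)\ge(1-e^{-q/2})^2,\qquad\Psi(q)\ge\frac12\int_0^{|q|}(a\wedge1)\,da. \tag{17}$$
Since $\chi'\ge1/2$ on $B_r$, the first one gives $G(\chi'\Psi(F))\ge H(r)/(2n)$.

**A partition adapted to $t$.** Let $v_0=v\wedge(w/L)$. The maximal dyadic cubes $Q$ with side $a_Q\le\inf_Qv_0$ form a partition of $\mathbb R^d$. By maximality and the Lipschitz property, $v_0\le3a_Q$ on $Q$, so that $\int_Qv_0^{-d}\ge3^{-d}$. The cubes that meet $B_{r+3w/4}$ lie in $B_{r+w}$. Their number $N$ therefore satisfies
$$N\le C\big\{e(r+w)+(Lr/w)^d\big\}.$$

If the core of $\varphi_u$ meets $Q$, then $a_Q\le\sigma_u+\ell\sigma_u/L\le2\sigma_u$. Also $a_Q\le h/\ell$. By Lemma 6, on each cube $\bar g$ and $\bar t$ differ negligibly from polynomials $g_Q$ and $t_Q$ of degree at most $k$.

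Define $F^\circ=\ln(g_Q/t_Q)$ on $Q$. Since $\bar g,\bar t\ge n^{-2}$, the difference $F^\circ-F$ is uniformly negligible. For every ball $B$ and every $q>0$, the sets $Q\cap B\cap\{\pm F^\circ>q\}$ belong to $\mathcal A$.

**Deviations.** If $A\subset B_h$, then $|\sqrt{P(A)}-\sqrt{G(A)}|\le\|\sqrt s-\sqrt{\bar g}\|_{L^2(B_h)}$. By (3) and (10), every $A\in\mathcal A$ contained in $B_h$ thus satisfies
$$\big|\sqrt{P_n(A)}-\sqrt{G(A)}\big|\le\sqrt\eta,\qquad\eta=C\ell^{d+1}/n.$$
Hence $|P_n(A)-G(A)|\le\theta G(A)+2\eta/\theta$ for all $\theta\in(0,1]$.

Now $\chi'=\int_0^1\mathbf 1_{\{\chi'>a\}}\,da$, and the sets $\{\chi'>a\}$ are balls. Summing over the cubes gives
$$\big|(P_n-G)(\chi'\mathbf 1_{\{\pm F^\circ>q\}})\big|\le\theta\,G(\chi'\mathbf 1_{\{\pm F^\circ>q\}})+2N\eta/\theta.$$
Choose $\theta=(q\wedge1)/4$ and integrate over $1/n\le q\le C\ell$, for both signs. The range $0<q<1/n$ contributes at most $C/n$, because $G(B_h)\le C$ by (3). With the second inequality in (17), we obtain
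$$|(P_n-G)(\chi'F)|\le\tfrac12G(\chi'\Psi(F))+CN\eta\ell.$$
Inserting this into (16) proves the lemma. ∎

### 3.3 Proof of Theorem 1

By (2), $nP_n\ln(t'/t)\le\lambda\{D(t')-D(t)\}+1$. Combine this with Lemmas 2 and 3, and divide by $\lambda=\ell^{d+3}$. For all $r,w$ satisfying (11), we get
$$e(r)+\frac{H(r)}{4\lambda}\le\frac C\ell\,e(r+w)+C\Big(\frac{Lr}w\Big)^d+CL^dK_r. \tag{18}$$

**Iteration.** We start from $e(h)\le Cn^{3d}$. Apply (18) with $w=h/(2\lfloor\ell\rfloor)$ and $r=h-jw$, for $j=1,\dots,\lfloor\ell\rfloor$. Since $(C/\ell)^{\lfloor\ell\rfloor}$ is negligible, this gives
$$e(h/2)\le C(L\ell)^d.$$
Next apply (18) with $r=w=2^{-j}h$, for $j=2,\dots,d+1$. These $d$ steps remove the factor $\ell^d$. With $r_*=2^{-d-1}h$, and since $K_r$ is nonincreasing in $r$, we obtain
$$e(r_*)+\frac{H(r_*)}{4\lambda}\le CL^dK_{r_*}. \tag{19}$$

**Proof of (4).** We may assume that $v(0)\le r_*/L$. Then $K_{r_*}=1$, and
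$$CL^d\ge e(r_*)\ge\int_{B_{r_*}}\big(v(0)+|z|/L\big)^{-d}\,dz\ge cL^d\ln\frac{r_*}{Lv(0)}.$$
Thus $v(0)\ge cr_*/L$.

**Proof of (5).** Let $Q$ be the cube centered at $0$ with side $a=h/\ell^4$. By (19), $H(r_*)\le C\ell^{4d+4}$. Hence
$$\delta:=\Big\{a^{-d}\int_Q\big(\sqrt{\bar t}-\sqrt{\bar g}\big)^2\Big\}^{1/2}\le C\ell^{-d}\varepsilon.$$

By (4), every component of $t$ whose core meets $Q$ has $\sigma_u\ge ch/L=c\ell a$. The same is true of the components of $g$. The logarithm of such a component has gradient at most $C/a$ on $Q$, and the other components are negligible there. Thus $\bar t$ and $\bar g$ each vary by at most a constant factor on $Q$.

At some point of $Q$ we have $|\sqrt{\bar t}-\sqrt{\bar g}|\le\delta$. It follows that $\sqrt{\bar t}+\sqrt{\bar g}\le C(\sqrt{g(0)}+\varepsilon)$ on all of $Q$, and therefore
$$\Big\{a^{-d}\int_Q(t-g)^2\Big\}^{1/2}\le C\ell^{-d}\varepsilon\big(\sqrt{g(0)}+\varepsilon\big).$$

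By Lemma 6, $t-g$ is negligibly close in $C^2(Q)$ to a polynomial $p$ of degree at most $k$. Expansion in Legendre polynomials and Markov's inequality for polynomials give
$$\sup_Q|\partial^\alpha p|\le(2k^2/a)^{|\alpha|}(k+1)^d\Big\{a^{-d}\int_Qp^2\Big\}^{1/2}.$$
This proves (5).

**Proof of (6).** First observe that (5) implies $|\sqrt{\hat s(x)}-\sqrt{g(x)}|\le C\varepsilon$. This follows by distinguishing the cases $\sqrt{g(x)}\ge\varepsilon$ and $\sqrt{g(x)}<\varepsilon$.

Choose $h$ for which $\Delta=\operatorname{bias}(x,h)+(nh^d)^{-1/2}$ is at most twice the infimum in (6). Since $s\le n$ and $0\in\mathcal G_1$, we have $\Delta\le3\sqrt n$. Choose $g\in\mathcal G_h$ with $|\sqrt s-\sqrt g|\le\Delta$ on $B(x,h)$, and put
$$h'=\min\big\{h,\ (9/(n\Delta^2))^{1/d}\big\}\ge n^{-2}.$$
Then $g\in\mathcal G_{h'}$, condition (3) holds at scale $h'$, and $(nh'^d)^{-1/2}\le\Delta$. The observation above, applied at scale $h'$, gives (6). ∎

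## 4 Proof of the lower bounds

### 4.1 The number of selected components

**Lemma 4.** *Let $s_0\in\mathcal S_{m_0}$ and $\Gamma=\int(s-s_0)^2/s_0$. Under (7), with probability at least $1-2/n$,*
$$\tilde m\le\kappa m_0+1+n\Gamma/\ell.$$

*Proof.* Divide $[-n,n]\times[n^{-2},\bar\sigma]$ into squares of side $n^{-4}$. By the mean value theorem, the supremum of $\phi_\sigma(\cdot-\mu)$ over one square has integral at most $1+Cn^{-2}$. Round the weights up to multiples of $n^{-2}$. Every $t\in\mathcal S_m$ is then dominated by one of at most $n^{12m}$ functions $t^+$, each of integral at most $(1+1/n)^2$.

Since $\mathbb E\prod_i(t^+/s)(X_i)\le e^2$, a union bound shows that, with probability at least $1-1/n$,
$$nP_n\ln(t/s)\le14m\ell\qquad\text{for all }m\text{ and all }t\in\mathcal S_m.$$
Likewise $\mathbb E\prod_i(s/s_0)(X_i)=(1+\Gamma)^n$, so $nP_n\ln(s/s_0)\le n\Gamma+\ell$ with probability at least $1-1/n$. Comparing $\tilde s$ with $s_0$ gives
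$$15\tilde m\ell\le\kappa m_0\ell+14\tilde m\ell+n\Gamma+\ell.\qquad∎$$

### 4.2 Proof of Theorem 2, first case

Let $s_0\in\mathcal S_{m_0}$ be the fixed Gaussian density. Let $\psi\neq0$ be a smooth, compactly supported function with $\int\psi=0$. Put
$$\delta=n^{-1/(2\beta+2)},\qquad s_n=s_0+\delta^\beta\psi(\cdot/\delta).$$
For large $n$ these are densities in a fixed Hölder ball, bounded below on $[-1,1]$. Also $n\Gamma\le Cn\delta^{2\beta+1}=C/\delta$. On the event of Lemma 4 we have $\tilde m\le C/(\delta\ell)$. Every component of $\tilde s$ then has standard deviation at least $c\delta\ell$.

The Fourier transform of $\psi$ is entire and nonzero. So there is a real Schwartz function $\zeta$ with $\int\zeta\psi=1$ whose Fourier transform is supported in $\{1\le|\omega|\le2\}$. By Fourier inversion,
$$\Big|\int\phi_\sigma(x-\mu)\zeta(x/\delta)\,dx\Big|\le Ce^{-\sigma^2/(2\delta^2)}.$$
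The integrals of $\tilde s$ and $s_0$ against $\zeta(\cdot/\delta)$ are therefore negligible. The function $\zeta(\cdot/\delta)$ is itself negligible outside $[-1,1]$. Hence
$$\frac{\delta^{\beta+1}}2\le\int_{-1}^1(s_n-\tilde s)(x)\,\zeta(x/\delta)\,dx\le\delta\,\|\zeta\|_1\sup_{[-1,1]}|\tilde s-s_n|.\qquad∎$$

### 4.3 Proof of Theorem 2, second case

We add to a Gaussian density a small bump with a double zero. An accurate fit with few components must contain a very light component near this zero, and the criterion would remove such a component.

Let $f(y)=y^2\phi_1(y)$, which is a probability density. Put
$$h=n^{-1/(2\beta+1)},\qquad T=\frac{6\ell^b}{\beta-2},\qquad\delta=he^T,\qquad\epsilon=h^\beta e^{\ell^b},$$
$$s_n=(1-\delta^{\beta+1})\phi_{\bar\sigma}+\delta^\beta f(\cdot/\delta).$$
These densities lie in a fixed Hölder ball and are bounded below on $[-1,1]$.

Take $f_N$ from Lemma 9 with $N=\lceil(2\beta+1)T\rceil$, and set
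$$s_0=\Big(1-\delta^{\beta+1}\int f_N\Big)\phi_{\bar\sigma}+\delta^\beta f_N(\cdot/\delta).$$
Then $s_0\in\mathcal S_{m_0}$ with $m_0\le CN^2$, and $n\Gamma\le Cn\delta^{2\beta+1}16^{-N}\le C$. By Lemma 4, $\tilde m\le C\ell^{2b}$ with probability at least $1-2/n$. On this event, suppose for a contradiction that $|\tilde s-s_n|\le\epsilon$ on $[-1,1]$.

**The narrow components reproduce the bump.** Among the numbers $R=\delta^{1/2}\ell^{5j}$, $1\le j\le\tilde m+1$, there is one such that no standard deviation of $\tilde s$ lies in $(R\ell^{-5},R]$. Since $2b<1$, we have $R\le\delta^{1/4}$. Write $\tilde s=W+V$, where $W$ collects the components with $\sigma_u>R$. Let $U=W-(1-\delta^{\beta+1})\phi_{\bar\sigma}$.

Let $Z$ be the union of $[-\ell\delta,\ell\delta]$ and the cores of the components of $V$. Its measure is at most $R\ell^{-3}$. On $[-R,R]\setminus Z$, both $V$ and the bump are negligible, so $|U|\le(1+o(1))\epsilon$ there.

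By Lemma 6, $U$ is negligibly close on $[-R,R]$ to a polynomial $p$ of degree at most $k$. On this interval, Markov's inequality gives $\|p'\|_\infty\le k^2\|p\|_\infty/R$. Every point of $[-R,R]$ is within distance $R\ell^{-3}$ of $[-R,R]\setminus Z$, so
$$\|p\|_\infty\le(1+o(1))\epsilon+k^2\ell^{-3}\|p\|_\infty.$$
Thus $|U|\le2\epsilon$ on $[-R,R]$, and
$$|V-\delta^\beta f(\cdot/\delta)|\le3\epsilon\quad\text{on }[-R,R]. \tag{20}$$

**One of them is very light.** Since $\epsilon/\delta^\beta\to0$, the equation $\delta^\beta f(x_0/\delta)=10\epsilon$ has a smallest positive solution $x_0\asymp\epsilon^{1/2}\delta^{1-\beta/2}$. The choice of $T$ gives
$$n\epsilon^2x_0\le Ce^{-\ell^b/2}. \tag{21}$$

By (20), $V(x_0)-2V(0)\ge\epsilon$. Some term $q=p_u\phi_{\sigma_u}(\cdot-\mu_u)$ of $V$ therefore satisfies $q(x_0)-2q(0)\ge\epsilon/\tilde m$. In particular $q(x_0)$ is not negligible, so $|x_0-\mu_u|\le\ell\sigma_u$. It follows that
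$$\ln2\le\ln\frac{q(x_0)}{q(0)}\le\frac{x_0(2\ell\sigma_u+x_0)}{2\sigma_u^2}.$$
This forces $\sigma_u\le2\ell x_0$, and then $|\mu_u|\le3\ell^2x_0$. Evaluating (20) at $\mu_u$ yields
$$\|q\|_\infty\le C\ell^4\epsilon,\qquad p_u=\sqrt{2\pi}\,\sigma_u\|q\|_\infty\le C\ell^5\epsilon x_0.$$

**The criterion removes it.** Let $\pi_i=q(X_i)/\tilde s(X_i)$. We claim that $\pi_i\le C\ell^4\epsilon$ for all $i$. If $|X_i|\le1$, this holds because $\tilde s\ge c$ on $[-1,1]$. If $|X_i|>1$, compare $\tilde s$ with $(1-1/n)\tilde s+\phi_{\bar\sigma}/n$ as in Lemma 1. This gives $\tilde s(X_i)\ge n^{-\kappa-2}\phi_{\bar\sigma}(X_i)$. On the other hand $q(X_i)\le e^{-X_i^2/(8\sigma_u^2)}$ with $\sigma_u\le n^{-c}$, so $\pi_i$ is negligible.

The mixtures $t_\theta=(\tilde s+\theta q)/(1+\theta p_u)$ belong to $\mathcal S_{\tilde m}$ for $\theta>-1$. Optimality at $\theta=0$ gives $\sum_i\pi_i=np_u$. Consequently,
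$$nP_n\ln\frac{t_{-1}}{\tilde s}=\sum_i\ln(1-\pi_i)-n\ln(1-p_u)\ge-\sum_i\pi_i^2\ge-C\ell^9n\epsilon^2x_0.$$
The right-hand side tends to zero by (21). But $t_{-1}\in\mathcal S_{\tilde m-1}$, so $n\operatorname{pen}$ decreases by $\kappa\ell$. This contradicts the definition of $\tilde s$. ∎

## 5 Proofs of Theorems 3 and 4

### 5.1 Proof of Theorem 3

Put $y=s(x)$, $\beta'=\beta\wedge2$ and $y_0=n^{-\beta'/(\beta'+d)}$. If $\beta>1$, then
$$0\le s(x+z)\le y+\nabla s(x)\cdot z+C|z|^{\beta'}\qquad\text{for }|z|<\gamma.$$
Taking $z$ opposite to the gradient with $|z|=cy^{1/\beta'}$ gives $|\nabla s(x)|\le Cy^{1-1/\beta'}$. This is also true when $y=0$. Hence, for every $\beta$,
$$|s(x+z)-y|\le C\big\{\mathbf 1_{\{\beta>1\}}\,y^{1-1/\beta'}|z|+|z|^{\beta'}\big\},\qquad|z|<\gamma. \tag{22}$$

• **Case $y<y_0$.** Take $h=y_0^{1/\beta'}$ and $g=0$. By (22), $s\le Cy_0$ on $B(x,h)$. Since $y_0h^d=1/n$, condition (3) holds. Then (5) gives $\hat s(x)\le C\ell^{10d+4}y_0$, which implies (9).

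• **Case $y\ge y_0$.** Take
$$h=c\min\big\{y^{1/\beta'},\ (y/n)^{1/(2\beta+d)}\big\}$$
with $c$ small. Then $h\ge cn^{-1/(\beta'+d)}$ and $(nh^d)^{-1}\le Cy$.

Let $p$ be the Taylor polynomial of $s$ at $x$, of degree $\lceil\beta\rceil-1$. On $B(x,2h)$ we have $|s-y|\le y/4$ and $|s-p|\le Ch^\beta\le y/4$. Lemma 7 provides $g\in\mathcal G_h$ negligibly close to $p$ in $C^2(B(x,h))$. Up to a negligible term,
$$\int_{B(x,h)}(\sqrt s-\sqrt g)^2\le Ch^{2\beta+d}/y\le C/n,$$
so (5) applies.

If $y\ge\xi$, then $h\asymp n^{-1/(2\beta+d)}$ and $\varepsilon\to0$, and we obtain (8). In general,
$$|\hat s(x)-s(x)|\le C\ell^{10d+4}\sqrt{y/(nh^d)}.$$
If $\beta\le2$, the minimum defining $h$ is attained by its second term, and the square root is of order $(y/n)^{\beta/(2\beta+d)}$. If $\beta>2$, the first term contributes in addition
$$n^{-1/2}y^{1/2-d/4}\le C\max\{n^{-1/2},\,n^{-2/(2+d)}\}.$$
This proves (9).

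**Third statement.** Let $|x|\le3\ell$ and $h=n^{-1/(2\beta+d)}$. On $B(x,2h)$, the assumption on $\ln s$ gives $|s-y|\le y/4$ and $|s-p|\le\ell^Ch^\beta y$. By Lemma 7, $\operatorname{bias}(x,h)\le\ell^Ch^\beta$. On $\Omega_n$, inequality (6) therefore bounds the integral of $(\sqrt{\hat s}-\sqrt s)^2$ over $B_{3\ell}$ by $\ell^Ch^{2\beta}$.

The mass of $s$ outside $B_\ell$ is negligible. Except on an event of negligible probability, all the data thus lie in $B_\ell$. The components of $\hat s$ with $|\mu_u|>2\ell$ are then negligible at the data. Let $\varpi$ be their total weight. By Lemma 1, deleting them and renormalizing lowers $\gamma_n$ by at least $\varpi-1/n$, and it does not increase $D$. Hence $\varpi\le2/n$. The other components have negligible mass outside $B_{3\ell}$. The loss is always at most $2$, so the exceptional events contribute negligibly. ∎

### 5.2 Proof of Theorem 4

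Given Theorem 3, these are standard stability arguments; compare Eldridge et al. (2015), Chacón (2015) and Arias-Castro et al. (2016). We work on $\Omega_n$.

**First statement.** By (9), $\hat s\le\xi$ on $\{s<\xi/2\}$ for large $n$. On the complement, (8) applies at level $\xi/2$. This bounds $\|\hat s\vee\xi-s\vee\xi\|_\infty$ by the stated rate. It remains to note that $\mathfrak m_f\vee\xi=\mathfrak m_{f\vee\xi}$, and that $f\mapsto\mathfrak m_f$ is $1$-Lipschitz for the supremum norm.

**Second statement.** The density $s$ is uniformly continuous, so it vanishes at infinity. Choose $\xi'\in(0,\xi)$ such that the compact set $K'=\{s\ge\xi'\}$ contains the same critical points $x_1,\dots,x_J$ as $K=\{s\ge\xi\}$. By Theorem 3, $\hat s\to s$ uniformly on $\mathbb R^d$ and in $C^2(K')$. In particular $\{\hat s\ge\xi\}\subset K'$ for large $n$.

Let $A_j=\nabla^2s(x_j)$. Choose small disjoint closed balls $U_j\subset\{s>\xi\}$, centered at $x_j$, on which $\|I-A_j^{-1}\nabla^2s\|\le1/4$. For large $n$, the map $z\mapsto z-A_j^{-1}\nabla\hat s(z)$ is a $1/2$-contraction of $U_j$ into itself. Thus $\hat s$ has exactly one critical point $\hat x_j$ in $U_j$, and
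$$|\hat x_j-x_j|\le2\|A_j^{-1}\|\,|\nabla(\hat s-s)(x_j)|.$$
Now apply (8). The indices agree because $\nabla^2\hat s(\hat x_j)\to A_j$. On the rest of $K'$, $|\nabla s|$ is bounded away from zero, so $\hat s$ has no critical point there.

**Third statement.** By the Borel–Cantelli lemma, almost surely $\Omega_n$ holds for all large $n$. If $x_j$ is a mode, take $U_j$ so small that $s$ is strongly concave on it. For large $n$, $\hat s$ is also strongly concave on $U_j$, and its gradient points inward on the boundary. Every trajectory of $\nabla\hat s$ that enters $U_j$ then converges to $\hat x_j$.

The stable manifolds of the other critical points have measure zero. For almost every $x\in K$, the trajectory of $\nabla s$ therefore stays in $K$ and reaches the interior of such a ball in finite time. By Grönwall's inequality, the trajectory of $\nabla\hat s$ reaches the same ball for large $n$. Dominated convergence completes the proof. ∎

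## 6 Conclusion

One Gaussian mixture, selected by penalized likelihood, can estimate a density at a nearly optimal resolution at every point and recover its population clusters. The criteria that count components in Theorem 2 do not attain the corresponding supremum norm rates.

Several questions remain. The logarithmic powers and the threshold $n_0$ have not been optimized, and we have not studied the computation of $\hat s$. We do not know whether the term $n^{-2/(2+d)}$ in (9), which comes from regions of very low density, is necessary for this estimator when $d\ge3$. The lower bounds require the penalty constant in (7), which is larger than that of the classical BIC. With free variances, it is open whether the loss is polynomial for $\beta>2$, and whether it exceeds a power of $\ln n$ for $\beta\le2$.

## Appendix A. Lemmas for the upper bounds

### A.1 Gaussian kernel properties

**Lemma 5.**

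1. *If $y'\le y$, then $\mathcal C(y)\subset\mathcal C(y')$, and the mass of the mixing measure is unchanged.*
2. *Let $\nu_1,\nu_2$ be nonnegative measures, possibly infinite. If $(\nu_1*\phi_{y_1})(\nu_2*\phi_{y_2})$ is integrable, it belongs to $\mathcal C(y)$ with $y^{-2}=y_1^{-2}+y_2^{-2}$.*
3. *Let $f=\nu*\phi_y\in\mathcal C(y)$ with $y\ge n^{-4}$. If $f$ has negligible mass outside a ball $B$, then $f\simeq\nu|_B*\phi_y$.*

*Proof.* The first point is the semigroup property. For the second, the product of translates of $\phi_{y_1}$ and $\phi_{y_2}$ is a positive multiple of a translate of $\phi_y$.

For the third, if $z\notin B$, some half-space with $z$ on its boundary is disjoint from $B$. Thus $\phi_y(\cdot-z)$ puts at least half of its mass outside $B$, and $\nu(B^c)\le2\int_{B^c}f$. Removing this part of $\nu$ changes $f$ by at most $\nu(B^c)$ in $L^1$ and $y^{-d}\nu(B^c)$ in $L^\infty$. ∎

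**Lemma 6.** *Let $f$ be a finite or continuous nonnegative combination of spherical Gaussian densities, with mass at most $n$ and standard deviations at least $n^{-4}$. Let $Q$ be a cube of side $a$. Suppose that every component whose core meets $Q$ has standard deviation at least $a/2$. Then $f$ is negligibly close in $C^2(Q)$ to a polynomial of degree at most $k=\lceil\ell\rceil$.*

*Proof.* The components whose cores miss $Q$ are negligible in $C^2(Q)$. By Fourier inversion, every derivative of $\phi_\sigma$ of order $j$ along unit vectors is bounded by $\sigma^{-d-j}\,\mathbb E|Z|^j\le\sigma^{-d-j}\sqrt{j!}$, where $Z$ is a standard normal variable.

Replace each remaining component by its Taylor polynomial of degree $k$ at the center of $Q$. Since $a\le2\sigma$, the total error in $C^2(Q)$ is at most
$$n^C\,d^{(k+1)/2}\,(k+1)^2\big/\sqrt{(k+1)!},$$
which is negligible. ∎

The next lemma is a local form of the correction of Gaussian convolutions used by Kruijer et al. (2010) and Shen et al. (2013).

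**Lemma 7.** *Fix $M$ and an integer $r_0$. Let $h\in[n^{-2},1]$ and $0<y\le M$. Let $p$ be a polynomial of degree at most $r_0$ with $y/2\le p\le2y$ on $B(x,2h)$. For large $n$, some $g\in\mathcal G_h$ is negligibly close to $p$ in $C^2(B(x,h))$.*

*Proof.* Let $\sigma=h/\ell$ and $q=\sum_{j\ge0}(-\sigma^2\Delta/2)^jp/j!$, where $\Delta$ is the Laplacian. The sum is finite, and $q*\phi_\sigma=p$.

By scaling and equivalence of norms on polynomials, $|q-p|\le Cy\ell^{-2}$ on $B(x,2h)$, and $|q(z)|\le Cy(1+|z-x|/h)^{r_0}$ everywhere. Thus $q\ge0$ on $B(x,2h)$, and $g=(q\mathbf 1_{B(x,2h)})*\phi_\sigma$ belongs to $\mathcal G_h$. On $B(x,h)$, the difference $p-g$ and its derivatives involve the Gaussian kernel only at distances at least $h=\ell\sigma$. They are therefore negligible. ∎

### A.2 A deviation inequality

**Lemma 8.** *For a suitable $C=C(d)$, inequality (10) holds with probability at least $1-e^{-\ell^2}$.*

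*Proof.* Let $S$ be the largest number of subsets of a $2n$-point set cut out by $\mathcal A$. Cubes, balls and polynomial positivity sets of degree at most $k$ have VC dimension at most $C\ell^d$. Sauer's lemma thus gives $\ln S\le C\ell^{d+1}$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). They state that, with probability at least $1-2\delta$,
$$\frac{|P(A)-P_n(A)|}{\sqrt{P(A)\vee P_n(A)}}\le2\sqrt{\frac{\ln S+\ln(4/\delta)}n}\qquad\text{for all }A\in\mathcal A,$$
where $0/0=0$. The left-hand side is at least $|\sqrt{P(A)}-\sqrt{P_n(A)}|$. Take $\delta=e^{-\ell^2}/2$. ∎

## Appendix B. A lemma for the lower bounds

The following construction uses geometrically clustered scales, as in Newman's (1964) rational approximation of $|x|$.

**Lemma 9.** *For every integer $N\ge1$ there is a nonnegative combination $f_N$ of at most $CN^2$ univariate Gaussian densities, with means bounded by $C\sqrt N$ and standard deviations in $[c4^{-N},1]$, such that*
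$$|f_N(y)-y^2\phi_1(y)|\le C4^{-N}(1+y^4)\phi_1(y)\qquad\text{for all }y\in\mathbb R.$$

*Proof.* Let $A=100N$ and $E(q)=e^{-A(q-1)^2/2}$. Put
$$I(y)=\int_{2^{-N}}^{2^N}E(wy)\,\frac{dw}{w^3},\qquad c_N=\int_{1/2}^2E(q)\,\frac{dq}{q^3}\ge\frac c{\sqrt N}.$$
The part of $I(y)$ where $wy\notin[1/2,2]$ is at most $4^Ne^{-A/8}$. The remaining part lies between $0$ and $c_Ny_+^2$, and it equals $c_Ny^2$ when $2^{1-N}\le y\le2^{N-1}$. Hence
$$|I(y)/c_N-y_+^2|\le C4^{-N}(1+y^4). \tag{23}$$

Let $K=30A$. On each interval $[2^j,2^{j+1}]$, $-N\le j<N$, replace $w^{-3}dw$ by a nonnegative quadrature rule with at most $K$ nodes that is exact for polynomials of degree less than $K$. If $2^jy\notin[0,2]$, then $E(wy)\le e^{-A/2}$ on this interval. Otherwise, since $|E^{(K)}|\le A^{K/2}\sqrt{K!}$, the function $w\mapsto E(wy)$ differs on the interval from a polynomial of degree less than $K$ by at most
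$$\frac{(2\sqrt A)^K}{\sqrt{K!}}\le\Big(\frac{4eA}K\Big)^{K/2}\le e^{-K/2}.$$
The discretized integral $I_N$ therefore satisfies $|I_N-I|\le2\cdot4^Ne^{-A/2}$, and (23) also holds for $I_N$.

Set $f_N(y)=\{I_N(y)+I_N(-y)\}\phi_1(y)/c_N$. Each function $E(\pm wy)\phi_1(y)$ is a multiple of a Gaussian density with variance $(1+Aw^2)^{-1}$ and mean $\pm Aw/(1+Aw^2)$. There are at most $4NK$ of them, and their parameters satisfy the stated bounds. ∎
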